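\documentclass[11pt,parskip=half]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\wl}{\mathsf{wl}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\multiset}[1]{\{\!\!\{#1\}\!\!\}}

\begin{document}
\title{A Short Walk to Weisfeiler and Leman:\\
The Expressiveness of Node-Centric Walk Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kriege showed that a small change to the product graph algorithm for random
walk kernels makes it as expressive as the Weisfeiler-Leman method when a
parameter $\alpha$ tends to infinity. We prove this theorem by one short
induction that uses no auxiliary result. A Weisfeiler-Leman label has two
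components, and each iteration of the algorithm produces a product of two
factors, one comparing each component. The same identity shows that the
expressive power is already reached for every finite $\alpha>0$.
\end{abstract}

\section{Introduction}

Graph kernels make graphs accessible to learning algorithms that work with
inner products. Two of the best known families count common
walks~\cite{Gaertner2003} and common labels of the Weisfeiler-Leman
method~\cite{Shervashidze2011}. Kriege~\cite{Kriege2022} connected them by
inserting a Gaussian re-encoding step into the iteration that counts walks in
the direct product graph. His main theorem (Proposition~14; we use the numbering
of the arXiv version) states that, as the parameter of the Gaussian grows, the
resulting node kernel becomes the test for equality of Weisfeiler-Leman labels.
Summing over node pairs then gives the Weisfeiler-Leman subtree kernel. The
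proof in~\cite{Kriege2022}, the only one we are aware of, is an induction over
the iterations that builds on walk labelings, their feature maps and unfolding
trees.

Several related ideas appear elsewhere. Kersting et al.~\cite{Kersting2014}
describe label refinement by matrix products. Xu et al.~\cite{Xu2019} and Morris
et al.~\cite{Morris2019} bound the power of graph neural networks by showing
inductively that the state of a node is a function of its Weisfeiler-Leman
label. Nikolentzos and Vazirgiannis~\cite{Nikolentzos2018} update node kernels
recursively by summing over pairs of neighbors. Chen, Jacob and
Mairal~\cite{Chen2020} relax the exact comparison of neighborhoods by Gaussian
kernels, and Chen, Pellizzoni and Borgwardt~\cite[Lemma~3.1]{Chen2023} obtain
Weisfeiler-Leman expressiveness for multilayer kernels whose multiset embeddings
are assumed to be injective.

\paragraph{Our contribution.}
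We prove Kriege's theorem for his unmodified algorithm directly from the
definitions. We keep his induction over the iterations and borrow the invariant
of~\cite{Xu2019,Morris2019}, applying it to pairs of nodes. The new step is to
write one iteration as the product formula~\eqref{eq:key}, from which the limit
can be read off. This replaces the auxiliary statements and both implications of
the original argument. It also justifies taking the limit in all iterations at
once, which that argument leaves implicit. As a by-product we extend the
expressiveness result to finite $\alpha$. Only this extension uses an outside
result.

\section{Fundamentals}
This section fixes the notation and recalls the two methods to be compared.

\subsection{Definitions and notation}
Graphs $G=(V,E)$ are finite and undirected and carry discrete node labels
$\sigma(v)$; for unlabeled graphs $\sigma$ is constant. The set of neighbors of
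$v$ is $\N(v)$, and $\multiset{\cdot}$ is a multiset. The value $k_\delta(a,b)$
is $1$ for $a=b$ and $0$ for $a\neq b$. We write $\bm{1}$ for the all-ones
vector and $\bm{I}$ for the identity matrix. \emph{Positive definite} is meant
in the strict sense.

\subsection{Random walk kernels with re-encoding}
The nodes of the \emph{direct product graph} $G\times G$ are the pairs
$(u,v)\in V^2$ with $\sigma(u)=\sigma(v)$. Two such pairs $(u,v)$ and $(p,q)$
are adjacent if $p\in\N(u)$ and $q\in\N(v)$. Let $\bm{A}_\times$ be the
adjacency matrix of this graph. The following is Algorithm~1
of~\cite{Kriege2022}, including its optional re-encoding line.

\begin{definition}[Re-encoded walk node kernel]\label{def:alg}
Let $\alpha\geq0$. Start with two vectors $\bm{w}=\bm{w}^+=\bm{1}$ indexed by
the nodes of $G\times G$. Iteration $i=1,2,\dots$ performs the following steps,
the last two for all nodes $(u,v)$ of $G\times G$.
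\begin{enumerate}
\item $\bm{w}\gets\bm{A}_\times\bm{w}$, then $\bm{w}^+\gets\bm{w}^++\bm{w}$.
\item $K^{(i)}_{uv}\gets w_{uv}$ and
  $\hat K^{(i)}_{uv}\gets
  \exp\bigl(-\alpha(w^+_{uu}+w^+_{vv}-2w^+_{uv})\bigr)$.
\item $w_{uv}\gets\hat K^{(i)}_{uv}$ \quad(re-encoding).
\end{enumerate}
Step~2 applied to the initial vectors gives
$K^{(0)}_{uv}=\hat K^{(0)}_{uv}=1$. For $\sigma(u)\neq\sigma(v)$, the entries
$K^{(i)}_{uv}$ and $\hat K^{(i)}_{uv}$ are $0$ for all $i\geq0$.
\end{definition}

The value $\hat K^{(i)}_{uv}$ is called $\hat k^{+\mathrm{WL}}_i(u,v)$
in~\cite{Kriege2022}. To compare two graphs $G$ and $H$, the algorithm is run on
their disjoint union, and the \emph{node-centric $\ell$-walk graph kernel} is
\begin{equation}\label{eq:ncw}
  K^+_\ell(G,H;\alpha,\beta)=\sum_{i=0}^{\ell}\sum_{u\in V(G)}\sum_{v\in V(H)}
  \hat K^{(i)}_{uv}\bigl(K^{(i)}_{uv}\bigr)^\beta ,
\end{equation}
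where $\beta\geq0$ and $0^0=1$. Without Step~3, the choice $\alpha=0$, $\beta=1$
sums the entries of the vectors $\bm{A}_\times^i\bm{1}$ over the pairs from $G$
and $H$, which is the classical $\ell$-step random walk kernel with unit
weights.

\subsection{Weisfeiler-Leman labels and the subtree kernel}
The Weisfeiler-Leman labels are given by $\wl^{(0)}=\sigma$ and
\[
  \wl^{(i+1)}(v)=\bigl(\wl^{(i)}(v),\multiset{\wl^{(i)}(p)\mid p\in\N(v)}\bigr).
\]
Let $C_i$ be the finite set of values of $\wl^{(i)}$ in the graph at hand. We
write a multiset as its vector of multiplicities. Thus
$\wl^{(i+1)}(v)=(c,\bm{x})$, where $c=\wl^{(i)}(v)$ and
$\bm{x}\in\mathbb{N}_0^{C_i}$ counts the neighbors of $v$ by label. The
\emph{Weisfeiler-Leman subtree kernel}~\cite{Shervashidze2011} is
\begin{equation}\label{eq:wl}
  K^\ell_{\mathrm{WL}}(G,H)=\sum_{i=0}^{\ell}\sum_{u\in V(G)}\sum_{v\in V(H)}
  k_\delta\bigl(\wl^{(i)}(u),\wl^{(i)}(v)\bigr).
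\end{equation}

\section{Comparing nodes by re-encoded walks}
We first prove the theorem. Afterwards we compare the proof with the original
one and turn to finite $\alpha$.

\subsection{Weisfeiler-Leman expressiveness}

\begin{theorem}[{Kriege~\cite[Proposition~14]{Kriege2022}}]\label{thm:main}
For every graph, every $\ell\geq0$ and all nodes $u$ and $v$,
\[
  \lim_{\alpha\to\infty}\hat K^{(\ell)}_{uv}
  =k_\delta\bigl(\wl^{(\ell)}(u),\wl^{(\ell)}(v)\bigr).
\]
\end{theorem}

\begin{proof}
We construct by induction symmetric matrices $\bm{Q}^{(i)}$, indexed by $C_i$
and tending to $\bm{I}$ as $\alpha\to\infty$, such that
$\hat K^{(i)}_{uv}=Q^{(i)}_{cd}$ for $c=\wl^{(i)}(u)$ and $d=\wl^{(i)}(v)$.
For $i=0$ take $\bm{Q}^{(0)}=\bm{I}$.

Given $\bm{Q}=\bm{Q}^{(i)}$, let $\wl^{(i+1)}(u)=(c,\bm{x})$ and
$\wl^{(i+1)}(v)=(d,\bm{y})$. If $\sigma(u)=\sigma(v)$, iteration $i+1$ increases
$w^+_{uv}$ by
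$\sum_{p\in\N(u)}\sum_{q\in\N(v)}\hat K^{(i)}_{pq}=\bm{x}^\top\bm{Q}\bm{y}$,
and likewise $w^+_{uu}$ by $\bm{x}^\top\bm{Q}\bm{x}$ and $w^+_{vv}$ by
$\bm{y}^\top\bm{Q}\bm{y}$. Step~2 therefore gives
\begin{equation}\label{eq:key}
  \hat K^{(i+1)}_{uv}
  =Q_{cd}\cdot\exp\bigl(-\alpha\,(\bm{x}-\bm{y})^\top\bm{Q}\,(\bm{x}-\bm{y})\bigr).
\end{equation}
If $\sigma(u)\neq\sigma(v)$, both sides of~\eqref{eq:key} are $0$. The
right-hand side is a symmetric function of $(c,\bm{x})$ and $(d,\bm{y})$, which
we take as $\bm{Q}^{(i+1)}$. Its first factor tends to $k_\delta(c,d)$. Its
second factor equals $1$ if $\bm{x}=\bm{y}$, and otherwise tends to $0$ because
the quadratic form tends to $\lVert\bm{x}-\bm{y}\rVert_2^2>0$. Hence
$\bm{Q}^{(i+1)}\to\bm{I}$.
\end{proof}

The theorem lets one common $\alpha$ grow. One may instead take the limit within
each iteration, that is, replace $e^{-\alpha t}$ by $k_\delta(t,0)$ for
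$t\geq0$. This function also turns sums of non-negative numbers into products,
so the same proof applies with $\bm{Q}^{(i)}=\bm{I}$ for all $i$.

\subsection{Relation to the original proof}
The argument above saves work in three places.

First, the induction in~\cite{Kriege2022} starts at $i=1$ from Proposition~10
and Corollary~13 of that paper. These rest on its results on unfolding trees
(Lemmas~7 and~8) and on the feature map of the walk kernel (Proposition~12), and
are tied to the algorithm by the walk bijection for product graphs (Lemma~3).
Starting at $i=0$ makes all six statements unnecessary.

Second, the original induction step proves two implications by means of the
condition $w^+_{uu}=w^+_{vv}=w^+_{uv}$. To obtain this condition from a
vanishing exponent, it tacitly uses that $\bm{w}^+$ remains positive
semidefinite as a matrix under re-encoding. In~\eqref{eq:key} all earlier
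iterations are contained in the single factor $Q_{cd}$, and no definiteness is
needed.

Third, the original step feeds the limit values of one iteration into the next.
For a common $\alpha$ this needs a further argument, because the error of the
input is multiplied by $\alpha$. For example, an error of $1/\alpha$ in every
entry $w_{pp}$ vanishes in the limit, yet multiplies the next value for $(u,v)$
by $\exp(-|\N(u)\mathbin{\triangle}\N(v)|)$. Indexing by labels avoids all error
estimates, since the exponent in~\eqref{eq:key} is exactly zero for
$\bm{x}=\bm{y}$.

\subsection{Non-strict neighborhood comparison}
Equation~\eqref{eq:key} holds for every $\alpha$ and so yields more than the
limit. We combine it with the following classical
fact~\cite[Theorem~6.10]{Wendland2005}: for $\alpha>0$ and pairwise distinct
$\bm{z}_1,\dots,\bm{z}_m\in\mathbb{R}^n$, the matrix with entries
$\exp(-\alpha\lVert\bm{z}_j-\bm{z}_k\rVert_2^2)$ is positive definite. The use
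of such kernels to embed measures injectively is well known, see
\cite{Sriperumbudur2011}.

\begin{proposition}\label{prop:finite}
For all $\alpha>0$ and $i\geq0$, the matrix $\bm{Q}^{(i)}$ is positive definite,
and $\hat K^{(i)}_{uv}=1\Longleftrightarrow\wl^{(i)}(u)=\wl^{(i)}(v)$.
\end{proposition}

\begin{proof}
We have $\bm{Q}^{(0)}=\bm{I}$. If $\bm{Q}^{(i)}$ is positive definite, write it
as $\bm{R}^\top\bm{R}$ with $\bm{R}$ invertible. Let $\bm{B}$ be the matrix with
entries $\exp(-\alpha\lVert\bm{R}\bm{x}-\bm{R}\bm{y}\rVert_2^2)$, indexed by the
distinct multiplicity vectors occurring in $C_{i+1}$. It is positive definite by
the fact above. By~\eqref{eq:key}, $\bm{Q}^{(i+1)}$ is a principal submatrix of
the Kronecker product $\bm{Q}^{(i)}\otimes\bm{B}$ and hence positive definite.
The diagonal entries of every $\bm{Q}^{(i)}$ are $1$ by~\eqref{eq:key}. Since
the principal $2\times2$ minors are positive, all other entries are less
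than~$1$.
\end{proof}

\section{Comparing graphs by re-encoded walks}
Both results pass to graphs by summation. The first consequence is the
graph-level form of the theorem given in~\cite[Section~4.1]{Kriege2022}.

\begin{corollary}
For all graphs $G$, $H$ and $\ell\geq0$,
$\lim_{\alpha\to\infty}K^+_\ell(G,H;\alpha,0)=K^\ell_{\mathrm{WL}}(G,H)$.
\end{corollary}

\begin{proof}
Forming the disjoint union of $G$ and $H$ changes no Weisfeiler-Leman label. By
Theorem~\ref{thm:main}, each term of the finite sum~\eqref{eq:ncw} with
$\beta=0$ tends to the corresponding term of~\eqref{eq:wl}.
\end{proof}

A graph kernel $K$ \emph{distinguishes} $G$ and $H$ if their feature vectors
differ, that is, if the squared distance $K(G,G)+K(H,H)-2K(G,H)$ is positive.

\begin{corollary}
For all $\alpha>0$ and $\ell\geq0$, the kernels
$K^+_\ell(\cdot,\cdot\,;\alpha,0)$ and $K^\ell_{\mathrm{WL}}$ distinguish the
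same pairs of graphs.
\end{corollary}

\begin{proof}
By~\eqref{eq:key} and induction, an entry of $\bm{Q}^{(i)}$ is determined by
$\alpha$ and its two labels, regardless of the graph in which they occur. So all
three kernel values can be computed from the matrices $\bm{Q}^{(i)}$ of the
disjoint union of $G$ and $H$. Let $\bm{z}_i\in\mathbb{Z}^{C_i}$ be the
difference of the $\wl^{(i)}$ histograms of $G$ and $H$. The squared distances
under the two kernels are
$\sum_{i=0}^\ell\bm{z}_i^\top\bm{Q}^{(i)}\bm{z}_i$ and
$\sum_{i=0}^\ell\bm{z}_i^\top\bm{z}_i$. By Proposition~\ref{prop:finite}, each
is positive exactly when some $\bm{z}_i$ is non-zero.
\end{proof}

\section{Conclusion and future work}
An iteration of the re-encoded walk kernel multiplies a comparison of the
previous labels by a comparison of the neighbor counts, just as the
Weisfeiler-Leman method pairs these two pieces of data. This observation proves
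Kriege's theorem and, with the definiteness of the Gaussian kernel, shows that
non-strict comparison loses no expressive power. Like the original theorem, our
results concern discrete labels. It would be interesting to find an equally
short description for graphs with continuous attributes.

\end{document}
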